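\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\He}{He}

\title[Sharp characteristic polynomial coefficient bounds]{Sharp bounds on the coefficients of the characteristic polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We prove that if a complex $n\times n$ matrix has entries of modulus at most $B$, with $B\geq1$, then the coefficients of its characteristic polynomial have modulus at most $n^{n/2}B^{n-1}\max\{B,2e^{-1/4}\}$. For $B\geq 2e^{-1/4}\approx1.5576$ this is Hadamard's bound on the determinant, which is attained in every order. For $1\leq B<2e^{-1/4}$ it is approached by complex matrices whose order runs through the powers of two. We also determine the best asymptotic constant for each coefficient of fixed degree.
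\end{abstract}
\maketitle

\section{Introduction}
A deterministic modular computation of the characteristic polynomial $C_A(x)=\det(xI-A)=\sum_jc_jx^j$ of an integer matrix needs an a priori bound on $\|C_A\|_\infty=\max_j|c_j|$, which tells it when enough primes have been used \cite{DPW}. Suppose that $A$ is a complex matrix of order $n$ whose entries have modulus at most $B$, with $B\geq1$. Hadamard's inequality gives $|c_0|\leq n^{n/2}B^n$, but other coefficients can exceed this value. The question is by how much.

Estimates of the form
\begin{equation}\label{eq:dumas}
\log_2\|C_A\|_\infty\leq\frac n2\left(\log_2n+\log_2B^2+c\right)
\end{equation}
were obtained by Giesbrecht and Storjohann \cite{GS} with $c\approx3.4427$, by Dumas, Pernet and Wan \cite{DPW} with $c=1.6669$, and by Dumas \cite{Dumas} with $c=0.21163175$ for $n\geq4$. They exceed Hadamard's bound by a factor exponential in $n$. A much better estimate for large $n$ comes from the inequality of Goldstein and Graham \cite{GG} for determinants of polynomial matrices. Applied to $xI-A$, it gives
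\begin{equation}\label{eq:gg}
\|C_A\|_\infty\leq\Big(\sum_j|c_j|^2\Big)^{1/2}\leq(nB^2+2B+1)^{n/2}.
\end{equation}
This is the best asymptotic estimate that we know of in the literature. Its ratio to Hadamard's bound tends to $e^{1/B+1/(2B^2)}$, which is about $4.48$ for $B=1$ and is larger than $1$ for every $B$.

In this note we find the optimal factor. Throughout,
\[ \kappa=2e^{-1/4}=1.5576\ldots \]
Section \ref{sec:upper} shows that, for all $n\geq1$ and $B\geq1$,
\[ \|C_A\|_\infty\leq n^{n/2}B^n\max\{1,\kappa/B\}. \]
Section \ref{sec:sharp} shows that, for complex matrices and for each $B\geq1$, no smaller factor is valid in all orders. It also gives the best constant, as $n\to\infty$, for each $c_j$ with $j$ fixed.

\section{Eigenvalue bound for the characteristic polynomial}\label{sec:upper}
\subsection{Hadamard's bound for all the coefficients}
The upper bound depends on the entries only through the trace and the Frobenius norm $\|A\|_F=(\sum|a_{kl}|^2)^{1/2}$.

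\begin{theorem}\label{thm:main}
Let $n\geq1$, $B>0$, and let $A\in\C^{n\times n}$ satisfy
\begin{equation}\label{eq:hyp}
\|A\|_F\leq nB,\qquad|\tr A|\leq nB,
\end{equation}
as it does when its entries have modulus at most $B$. Then
\[
\frac{|c_j|}{n^{n/2}B^{n-j}}\leq
\begin{cases}1&\text{if }j=0,\\ \kappa&\text{if }j=1,\\ 1.55&\text{if }2\leq j\leq n.\end{cases}
\]
In particular, if $B\geq1$ then $\|C_A\|_\infty\leq n^{n/2}B^{n-1}\max\{B,\kappa\}$.
\end{theorem}

Since $c_j(A)=B^{n-j}c_j(A/B)$, we take $B=1$ in the proof. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$ and put $z_k=-\lambda_k/\sqrt n$. Schur's inequality $\sum|\lambda_k|^2\leq\|A\|_F^2$ and \eqref{eq:hyp} give
\begin{equation}\label{eq:adm}
\sum_k|z_k|^2\leq n,\qquad|T|\leq1,\quad\text{where }T=\frac1{\sqrt n}\sum_kz_k.
\end{equation}
We call any $z\in\C^n$ satisfying \eqref{eq:adm} \emph{admissible}, and attach to it the polynomial
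\[ f(x)=\prod_{k=1}^n\Big(z_k+\frac x{\sqrt n}\Big)=\sum_jf_jx^j. \]
For the vector coming from $A$ we have $f_j=c_j/n^{n/2}$.

Three arguments are needed. A bound on minors handles the small orders. Cauchy's formula handles $j\geq3$, and also $j=1,2$ when some $z_k$ is small. The remaining case, which produces the constant $\kappa$, is treated through the sums $\sum1/z_k$ and $\sum1/z_k^2$.

\subsection{Small orders}
For bounded entries, the next lemma is the estimate on which \cite{DPW,Dumas} rest. To obtain it from \eqref{eq:hyp} alone we pass to a circulant matrix, as Kushel and Tyaglov \cite{KT} do in their proof of Schoenberg's conjecture.

\begin{lemma}\label{lem:minors}
If $A$ satisfies \eqref{eq:hyp} with $B=1$, then $|c_j|\leq\binom nj(n-j)^{(n-j)/2}$ for $0\leq j\leq n$, with $0^0=1$.
\end{lemma}
\begin{proof}
We use induction on $j$. The case $j=0$ follows from \eqref{eq:adm} and the arithmetic-geometric mean inequality. The case $n=j=1$ is trivial, so let $j\geq1$ and $n\geq2$.

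Let $N$ be a circulant matrix with eigenvalues $\lambda_1,\dots,\lambda_n$. Its diagonal entries equal $\tau=\frac1n\tr A$. Since $N$ is normal, each of its rows and columns has squared norm $\nu=\frac1n\sum|\lambda_k|^2\leq n$. Deleting row and column $k$ leaves a matrix $N_k$ with
\[ \|N_k\|_F^2=(n-2)\nu+|\tau|^2\leq(n-1)^2,\qquad|\tr N_k|\leq n-1. \]
The induction hypothesis therefore applies to each $N_k$. From $C_A'=\sum_kC_{N_k}$ we get $j|c_j|\leq n\binom{n-1}{j-1}(n-j)^{(n-j)/2}$, as required.
\end{proof}

The resulting bounds on $|f_1|$ and $|f_2|$, rounded upwards, are
\begin{equation}\label{eq:table}
\begin{array}{c|cccccccc}
n&1&2&3&4&5&6&7&8\\ \hline
|f_1|&1&1&1.16&1.30&1.44&&&\\
|f_2|&&0.5&0.58&0.75&0.93&1.12&1.30&1.48
\end{array}
\end{equation}

\subsection{Estimates on a circle}
As in the proof of \eqref{eq:gg}, we now bound coefficients by values on a circle. We use the Bessel function
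\[ I_0(r)=\frac1{2\pi}\int_0^{2\pi}e^{r\cos\theta}\,d\theta=\sum_{k\geq0}\frac{y^k}{k!^2},\qquad y=\frac{r^2}4. \]
It increases on $[0,\infty)$, and $I_0(r)\leq1+y+y^2/4+y^3/30$ for $y\leq1$. All numerical bounds on $I_0$ below come from this inequality.

\begin{lemma}\label{lem:cauchy}
For admissible $z$, $x\in\C$ and $R>0$,
\begin{equation}\label{eq:cauchy}
|f(x)|\leq e^{\re(\bar Tx)+|x|^2/2},\qquad|f_j|\leq R^{-j}e^{R^2/2}I_0(R).
\end{equation}
In particular $|f_j|<1.51$ for all $j\geq3$.
\end{lemma}
\begin{proof}
Put $w_k=z_k+x/\sqrt n$. Then
\begin{equation}\label{eq:sumw}
\sum_k|w_k|^2\leq n+2\re(\bar Tx)+|x|^2,
\end{equation}
and the first inequality follows from $|w_k|\leq e^{(|w_k|^2-1)/2}$. Cauchy's formula on $|x|=R$ gives the second. For $j\geq3$ take $R=\sqrt2$, so that $I_0(R)<1.567$ and $|f_j|<2^{-3/2}e\cdot1.567<1.51$.
\end{proof}

\begin{lemma}\label{lem:small}
Let $z$ be admissible, with $\min_k|z_k|\leq2/5$. Then $|f_1|<1.55$ if $n\geq6$, and $|f_2|<1.55$ if $n\geq9$.
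\end{lemma}
\begin{proof}
Say $|z_1|\leq2/5$, and let $|x|=R$. Apply the arithmetic-geometric mean inequality to $\frac52|w_1|^2,|w_2|^2,\dots,|w_n|^2$. With \eqref{eq:sumw} it gives
\[ \frac52|f(x)|^2\leq\Big(p+\frac2n\re(\bar vx)\Big)^n\leq p^ne^{2\re(\bar vx)/p}, \]
where
\[ p=1+\frac{R^2+6/25}n+\frac{3R^2}{2n^2},\qquad v=T+\frac{3z_1}{2\sqrt n}. \]
Hence
\[ |f_j|\leq\sqrt{2/5}\;R^{-j}p^{n/2}I_0(R|v|/p). \]
Write $\varepsilon=1/\sqrt n$, so that $|v|\leq1+0.6\varepsilon$.

For $j=1$ and $n\geq6$, choose $R^2=2/3$. Then
\[ p=1+\frac{68}{75n}+\frac1{n^2}\leq1+\frac1n+\frac1{2n^2}\leq e^{1/n}. \]
Also $|v|/p\leq(1+0.6\varepsilon)/(1+0.9\varepsilon^2)\leq1.1$, because $0.1-0.6\varepsilon+0.99\varepsilon^2$ has negative discriminant. As $I_0(1.1R)<1.2122$, we obtain $|f_1|\leq\sqrt{3/5}\,e^{1/2}\cdot1.2122<1.549$.

For $j=2$ and $n\geq9$, choose $R^2=4/3$. Then
\[ p=1+\frac{118}{75n}+\frac2{n^2}\leq1+\frac5{3n}+\frac{25}{18n^2}\leq e^{5/(3n)}. \]
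Also $|v|/p\leq(1+0.6\varepsilon)/(1+1.5\varepsilon^2)\leq1.06$, because $0.06-0.6\varepsilon+1.59\varepsilon^2$ has negative discriminant. As $I_0(1.06R)<1.4114$, we obtain $|f_2|\leq\frac34\sqrt{2/5}\,e^{5/6}\cdot1.4114<1.541$.
\end{proof}

\subsection{Eigenvalues away from zero}
Let $\varphi(u)=u-1-\ln u\geq0$ for $u>0$. We need two inequalities:
\begin{align}
\varphi(u)&\geq\frac{3(1-u)^2}{2(2u+1)}&&(u>0),\label{eq:pinsker}\\
\frac92\varphi(u)&\geq\frac{(1-u)^2}u&&(u\geq4/25).\label{eq:ratio}
\end{align}
In both, the difference of the two sides vanishes at $u=1$. For \eqref{eq:pinsker} its derivative is $(u-1)^3/(u(2u+1)^2)$, which proves the inequality. For \eqref{eq:ratio} its derivative is $(u-1)(7u-2)/(2u^2)$. It is then enough to check $u=4/25$, where the left side exceeds $4.46$ and the right side is $4.41$.

Inequality \eqref{eq:pinsker} is the one behind a standard proof of Pinsker's inequality, see \cite[Lemma 2.5]{Tsy}. We use it in a similar way, to show that $\sum1/z_k$ can be large only at the expense of $|f_0|$.

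\begin{lemma}\label{lem:key}
Let $z$ be admissible, with $\sum|z_k|^2=n$ and $|z_k|\geq2/5$ for all $k$. Put $u_k=|z_k|^2$, $\xi_k=\re(1/z_k)$ and
\begin{gather*}
K=-\sum_k\ln u_k,\qquad S=\frac1{\sqrt n}\sum_k\xi_k,\qquad h=\sum_k\frac{(1-u_k)^2}{u_k},\\
W=\frac1{3n}\Big(\sum_k(2u_k+1)\xi_k^2-h\Big).
\end{gather*}
Then:
\begin{enumerate}
\item[(a)] $K\geq0$ and $-\frac{3K}{2n}\leq W\leq1$;
\item[(b)] $-\frac1n\re\sum_kz_k^{-2}\leq2-3W$;
\item[(c)] $S\leq1+qK+\frac W{2q}$ for every $q\geq\max\{\frac2n,\ \frac9{16}+\frac1{3n}\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $\sum u_k=n$, we have $K=\sum\varphi(u_k)\geq0$ and $\sum1/u_k=n+h$. By \eqref{eq:ratio}, $h\leq\frac92K$. From $0\leq\xi_k^2\leq1/u_k$ we get $0\leq\sum(2u_k+1)\xi_k^2\leq3n+h$, and (a) follows.

Next, $-\re z_k^{-2}=1/u_k-2\xi_k^2$. Therefore
\[ -\re z_k^{-2}+(2u_k+1)\xi_k^2=\frac1{u_k}+(2u_k-1)\xi_k^2\leq\max\Big\{\frac1{u_k},2\Big\}\leq2+\frac{(1-u_k)^2}{u_k}. \]
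Summing over $k$ gives (b).

For (c), put $\ell=q-\frac2{3n}$, so that $\ell\geq\frac4{3n}$. Since $u_k\xi_k=\re z_k$, the number $t=\frac1{\sqrt n}\sum u_k\xi_k$ equals $\re T$, and so $t\leq1$. By \eqref{eq:pinsker} and the arithmetic-geometric mean inequality, every real $v$ satisfies
\[ \ell v(1-u_k)\leq\ell^2\varphi(u_k)+\frac16(2u_k+1)v^2. \]
Take $v=\xi_k/\sqrt n-2/n$ and sum over $k$. Using $\sum(1-u_k)=0$ and $\sum(2u_k+1)=3n$, we find
\[ \ell(S-t)\leq\ell^2K+\frac1{6n}\big(3nW+h-4(2t+S)+12\big). \]
This can be rewritten as
\[ q(S-1)+\Big(\ell-\frac4{3n}\Big)(1-t)\leq\ell^2K+\frac h{6n}+\frac W2. \]
The second term on the left is nonnegative, and $\frac h{6n}\leq\frac{3K}{4n}$. Finally
\[ \ell^2+\frac3{4n}=q^2-\frac4{3n}\Big(q-\frac9{16}-\frac1{3n}\Big)\leq q^2. \]
Thus $q(S-1)\leq q^2K+W/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Lemma \ref{lem:minors} covers $j=0$, and Lemma \ref{lem:cauchy} covers $j\geq3$. In view of \eqref{eq:table}, it remains to prove, for admissible $z$, that $|f_1|\leq\kappa$ when $n\geq6$ and that $|f_2|\leq1.55$ when $n\geq9$.

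Replacing $z$ by $z+(\zeta,-\zeta,0,\dots,0)$ does not change $T$. The $\zeta$ for which the new vector is admissible form a closed disc containing $0$, and $f_j$ is a polynomial in $\zeta$. By the maximum principle we may thus assume that $\sum|z_k|^2=n$. By Lemma \ref{lem:small} we may also assume that $|z_k|\geq2/5$ for all $k$. Now Lemma \ref{lem:key} applies, and
\[ |f_0|=e^{-K/2},\qquad\frac{f_1}{f_0}=\frac1{\sqrt n}\sum_k\frac1{z_k},\qquad\frac{f_2}{f_0}=\frac1{2n}\bigg(\Big(\sum_k\frac1{z_k}\Big)^2-\sum_k\frac1{z_k^2}\bigg). \]
Multiplying $z$ by a number of modulus $1$ preserves these assumptions and all the $|f_j|$.

For $j=1$, we use this freedom to make $f_1/f_0$ real and nonnegative, so that it equals $S$. Parts (a) and (c), with $q=1$, give
\[ |f_1|\leq\Big(\frac32+K\Big)e^{-K/2}\leq2e^{-1/4}, \]
the maximum being reached at $K=1/2$.

For $j=2$, we make $f_2/f_0$ real and nonnegative. Changing $z$ to $-z$ if necessary, we also have $S\geq0$. The value $q=3/5$ is allowed in (c) because $n\geq9$. Together with (b), it gives
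\[ 2e^{K/2}|f_2|\leq S^2+2-3W\leq\Phi(W):=\Big(1+\frac35K+\frac56W\Big)^2+2-3W. \]
The function $\Phi$ is convex, and $-K/6\leq W\leq1$ by (a). So we only have to bound $\Phi$ at these two endpoints. At the first,
\[ \Phi(-K/6)=\Big(1+\frac{83}{180}K\Big)^2+2+\frac K2\leq3+\frac32K+\frac14K^2\leq3e^{K/2}. \]
At the second, write $K=\frac32+y$ with $y\geq-\frac32$. Then
\[ e^{y/2}\geq1+\frac y2+\frac{y^2}8+\frac{y^3}{48}\geq1+\frac y2+\frac{3y^2}{32}, \]
and therefore
\begin{align*}
\Phi(1)=\Big(\frac{41}{15}+\frac35y\Big)^2-1&\leq6.48+3.28y+0.36y^2\\
&\leq6.56\,e^{y/2}=6.56\,e^{-3/4}e^{K/2}<3.1\,e^{K/2}.
\end{align*}
Hence $|f_2|<1.55$.
\end{proof}

We now compare the three estimates for $B\geq1$. Theorem \ref{thm:main} is sharper than \eqref{eq:gg} for every $n\geq2$, since \eqref{eq:gg} is then at least $1+1/B$ times Hadamard's bound. It is sharper than Dumas's version of \eqref{eq:dumas} for every $n\geq7$. For $n\leq6$ and $B$ close to $1$, Lemma \ref{lem:minors} should be preferred. For instance, at $n=1000$ the number of bits added to Hadamard's bound is approximately as follows.
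\[
\begin{array}{c|ccc}
&\text{Dumas}&\text{Goldstein--Graham}&\text{Theorem \ref{thm:main}}\\ \hline
B=1&105.8&2.16&0.64\\
B=2&105.8&0.90&0
\end{array}
\]
When the matrix is known, the theorem can be used with $B=\max\{1,\|A\|_F/n,|\tr A|/n\}$. Computing this value takes $O(n^2)$ arithmetic operations, and it can be much smaller than the largest entry.

\section{Best constants for the coefficients}\label{sec:sharp}
\subsection{Matrices with a prescribed diagonal}
To approach the bound of Theorem \ref{thm:main}, we need multiples of unitary matrices that are nearly Hermitian and have unimodular entries off a prescribed diagonal. Exactly Hermitian matrices of this shape obey strong restrictions, see Turek and Cheon \cite{TC}. The construction below has a free real parameter. Its ingredients are classical: the doubling of skew Hadamard matrices and the use of conference matrices in Kronecker products, as in Williamson \cite{Wil}, and quadratic bent functions of Maiorana--McFarland type \cite{McF}.

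\begin{lemma}\label{lem:constr}
Let $w\in\R$, let $m$ and $r\geq4$ be powers of two, and put $n=mr^2$. There is a matrix $U\in\C^{n\times n}$ whose diagonal entries equal $w+\ii$, whose other entries have modulus $1$, and whose eigenvalues are among the four numbers
\[ (1\pm\ii\rho)(w\pm\ii r),\qquad\rho=r\sqrt{\frac{m-1}{w^2+r^2}}. \]
All of them have modulus $\sqrt{n+w^2}$.
\end{lemma}
\begin{proof}
Define
\[ D_1=(0),\qquad D_{2m}=\begin{pmatrix}D_m&D_m+\ii I\\D_m-\ii I&-D_m\end{pmatrix}. \]
By induction, $D_m$ is Hermitian, has zero diagonal and unimodular entries elsewhere, and satisfies $D_m^2=(m-1)I$.

Let $\chi:\F_r\to\{\pm1\}$ be a nontrivial additive character. For $a\in\F_r^*$, let $G_a$ be the matrix indexed by $\F_r^2$ whose entry at $((x,y),(x',y'))$ is $\chi(a^{-1}(x+x')(y+y'))$. It is a symmetric $\pm1$ matrix with ones on the diagonal. The vectors $(\chi(ux+vy))_{(x,y)}$, for $(u,v)\in\F_r^2$, form a basis of eigenvectors of $G_a$, with eigenvalues
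\[ \sum_{x,y}\chi(a^{-1}xy+ux+vy)=r\chi(auv). \]
Hence the $G_a$ commute, $G_a^2=r^2I$, and $G_aG_b=rG_{a+b}$ for $a\neq b$.

Fix distinct $a,b\in\F_r^*$ and set
\[ U=\Big(I+\frac{\ii}{\sqrt{w^2+r^2}}\,D_m\otimes G_b\Big)\Big(I_m\otimes(wI+\ii G_a)\Big). \]
The diagonal blocks of $U$ are $wI+\ii G_a$. The other blocks are unimodular multiples of $(\ii wG_b-rG_{a+b})/\sqrt{w^2+r^2}$, a matrix with unimodular entries. The two factors of $U$ commute and have eigenvalues among $1\pm\ii\rho$ and $w\pm\ii r$, respectively. Finally, $(1+\rho^2)(w^2+r^2)=w^2+mr^2$.
\end{proof}

\subsection{The largest value of each coefficient}
Let $\mu_j(n)$ be the maximum of $|c_j|/n^{n/2}$ over the complex $n\times n$ matrices with entries of modulus at most $1$. The Hermite polynomials are defined by $e^{ax-x^2/2}=\sum_j\He_j(a)x^j/j!$, and we put
\[ \gamma_j=\frac1{j!}\max_{s\in\R,\ |\omega|=1}e^{-s^2}\,|\He_j(2s+\omega)|. \]
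Thus $\gamma_0=1$ and $\gamma_1=\max_{s\geq0}(1+2s)e^{-s^2}=\kappa$.

\begin{theorem}\label{thm:sharp}
For every fixed $j\geq0$,
\[ \limsup_{n\to\infty}\mu_j(n)=\lim_{d\to\infty}\mu_j(2^d)=\gamma_j. \]
\end{theorem}
\begin{proof}
We first show that $\liminf_d\mu_j(2^d)\geq\gamma_j$. Fix $s\in\R$ and $\omega$ with $|\omega|=1$, and put $w=s+\re\omega$. Write $n=2^d=mr^2$, with $m$ and $r$ both tending to infinity with $d$. Let $\nu_1,\dots,\nu_n$ be the eigenvalues of the matrix $U$ of Lemma \ref{lem:constr}. Since $\rho$ and $r$ tend to infinity, $\nu_k^2/|\nu_k|^2\to1$ uniformly in $k$. Therefore
\[ \sum_k\nu_k^{-1}=\frac{\overline{\tr U}}{n+w^2}\to w-\ii,\qquad\sum_k\nu_k^{-2}\to1,\qquad\sum_k|\nu_k|^{-3}\to0. \]
It follows that $\prod_k(1+y/\nu_k)\to e^{(w-\ii)y-y^2/2}$, locally uniformly in $y$. Moreover $|\det U|/n^{n/2}\to e^{w^2/2}$.

Let $\zeta=w+\ii-\omega$ and $A=\zeta I-U$. All the entries of $A$ have modulus $1$, and
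\[ C_A(x)=\det U\prod_k\Big(1+\frac{x-\zeta}{\nu_k}\Big). \]
With $a=w-\ii+\zeta=2s+\bar\omega$, we have
\begin{gather*}
(w-\ii)(x-\zeta)-\frac{(x-\zeta)^2}2=ax-\frac{x^2}2+\frac{(w-\ii)^2-a^2}2,\\
w^2+\re\big((w-\ii)^2-a^2\big)=-2s^2.
\end{gather*}
So, up to constant factors of modulus $1$, the polynomials $n^{-n/2}C_A(x)$ converge locally uniformly to $e^{-s^2}e^{ax-x^2/2}$. Hence $|c_j|/n^{n/2}\to e^{-s^2}|\He_j(2s+\bar\omega)|/j!$, which gives the lower bound.

For the upper bound, take admissible vectors of lengths $n\to\infty$ along which $|f_j|$ tends to $\limsup\mu_j(n)$. By \eqref{eq:cauchy} and Montel's theorem we may assume that $T\to\tau$, with $|\tau|\leq1$, and that $f$ converges locally uniformly to an entire function $F$. Then $|F(x)|\leq e^{\re(\bar\tau x)+|x|^2/2}$. We must show that the coefficient $F_j$ of $x^j$ in $F$ has modulus at most $\gamma_j$, and we may assume that $F(x_0)\neq0$ for some $x_0$.

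Put $w_k=z_k+x_0/\sqrt n$. By \eqref{eq:sumw}, for large $n$,
\[ \sum_k\varphi(|w_k|^2)\leq2|x_0|+|x_0|^2-2\ln|f(x_0)|=O(1). \]
Since $\varphi\geq0$ and $\varphi(u)\to\infty$ as $u\to0$, the $|w_k|$ are bounded below by a positive constant independent of $n$. So the zeros of $f$ leave every compact set, and
\[ (f'/f)''(x)=2\sum_k(\sqrt n\,w_k+x-x_0)^{-3}=O(n^{-1/2}) \]
on compact sets. By Hurwitz's theorem $F$ has no zeros, and $(F'/F)''=0$. Thus $F(x)=e^{\bar\tau x+Q(x)}$, where $Q$ is a polynomial of degree at most $2$.

The real polynomial $\re Q(x)-|x|^2/2$ on $\R^2$ has degree at most $2$ and is nonpositive. Hence $b=Q''$ satisfies $|b|\leq1$, and this polynomial attains its maximum at some point $\eta\in\C$. There $Q'(\eta)=\bar\eta$. Expanding $Q$ at $\eta$ gives
\[ F(x)=\theta\exp\Big((\bar\tau+\bar\eta)x-\frac{|\eta|^2}2+\frac b2(x-\eta)^2\Big),\qquad|\theta|\leq1. \]
For fixed $\eta$, the coefficient of $x^j$ in this exponential is holomorphic in $\bar\tau$ and $b$. By the maximum principle it suffices to bound it when $|\tau|=|b|=1$. After a rotation of $x$, $\eta$ and $\tau$, we may take $b=-1$. With $s=\re\eta$, the exponential is then a unimodular multiple of $e^{-s^2}e^{(2s+\bar\tau)x-x^2/2}$. Therefore $|F_j|\leq\gamma_j$.
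\end{proof}

For example, $s=0.85$ and $\omega=1$ give $\gamma_2>1.52$. So the constant $1.55$ in Theorem \ref{thm:main} is within $2\%$ of the best one.

\begin{corollary}\label{cor:height}
Let $M(n,B)$ be the maximum of $\|C_A\|_\infty/(n^{n/2}B^n)$ over the complex $n\times n$ matrices with entries of modulus at most $B$.
\begin{enumerate}
\item[(a)] If $B\geq\kappa$, then $M(n,B)=1$ for every $n\geq1$.
\item[(b)] If $1\leq B<\kappa$, then $\sup_nM(n,B)=\lim_dM(2^d,B)=\kappa/B$.
\item[(c)] For every $B>0$, $\limsup_nM(n,B)=\max_j\gamma_jB^{-j}$.
\end{enumerate}
\end{corollary}
\begin{proof}
The upper bounds in (a) and (b) are Theorem \ref{thm:main}. In (a), equality holds for $B$ times the Fourier matrix $(e^{2\pi\ii kl/n})_{k,l}$, whose determinant has modulus $n^{n/2}B^n$.

By scaling, $M(n,B)=\max_j\mu_j(n)B^{-j}$. So Theorem \ref{thm:sharp} with $j=1$ completes (b). Finally, \eqref{eq:cauchy} with $R=2/B$ shows that $\mu_j(n)B^{-j}=O(2^{-j})$ uniformly in $n$. Hence (c) follows from Theorem \ref{thm:sharp} as well.
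\end{proof}

\section{Conclusion}
For complex matrices with entries of modulus at most $B$, Hadamard's bound holds for the whole characteristic polynomial, in all orders, exactly when $B\geq2e^{-1/4}$. For $1\leq B<2e^{-1/4}$, the optimal correction independent of $n$ is the factor $2e^{-1/4}/B$, which costs less than $0.64$ bit.

In particular, Hadamard's bound suffices for the Chinese remaindering of the characteristic polynomial of an integer matrix whenever $B\geq2$. It is attained in every order in which a real Hadamard matrix exists. The matrices of Section \ref{sec:sharp} are not real, and we have not determined the best constant for real matrices with $B=1$. It is at most $2e^{-1/4}$ by Theorem \ref{thm:main}, and at least $80/5^{5/2}>1.43$ by the $5\times5$ example of \cite{Dumas}.

\end{document}
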